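# On the Rate of Cache-Aided Delivery of Correlated Content: A Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded multicast can use a cached packet as a reference for a different but correlated packet. The main theorem of Hassanzadeh, Tulino, Llorca and Erkip (2018) bounds the resulting expected rate, for a symmetric static library with uniform demands and random caching, by the smaller of two expressions $\Psi_1$ and $\Psi_2$. This paper shows that the theorem is false as stated, even after a misprint is repaired, and gives a short proof of a corrected version. The correction changes one further factor of $\Psi_1$, the number of refinements charged to a transmission serving $\ell$ receivers. The original scheme satisfies the $\Psi_1$ bound with factor $\ell$. With the same caches, delivery by binning satisfies it with factor $\ell-1$, which is the best possible function of $\ell$ alone for these caches, and it satisfies the $\Psi_2$ bound unchanged. For $K$ receivers, $N$ files and memory $M$ with $(K-1)M/N\le 1/4$, the optimal rate obeys the misprint-free bound with the original factor. Whether it does so for larger memory is left open.

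## I. Introduction

Caches at the edge of a broadcast network let one coded transmission serve several requests. When files are correlated, a cached packet can help even if nobody requests it: the sender delivers it in place of a requested packet and adds a short refinement. Hassanzadeh, Tulino, Llorca and Erkip [1] built their correlation-aware cache-aided coded multicast (CA-CACM) scheme on this idea. Their main result, [1, Theorem 1], bounds its rate by a nested sum, obtained by enumerating the ties that can occur in a greedy graph coloring.

In this paper, we replace the enumeration with a symmetry argument. Each missing packet is charged its share of one transmission, so the rate is a single expectation. This form also exposes an error in the refinement term of [1]. **The theorem as stated is false, and so cannot be proved at full strength.** We prove a corrected theorem and show that a correction is necessary.

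### A. Related Work

Random placement with one XOR stream per subset of receivers is due to Maddah-Ali and Niesen [2], and was developed for random demands by Ji et al. [3]. The closest work to ours is [1], from which we take the model and the rule of choosing the reference cached by the most receivers. Its conference version [4] states a different bound, whose refinement term does carry the factor $\ell$. Correlated libraries are also treated by Gray–Wyner compression in [5], and through shared independent subfiles in [6], [7]. We know of no other proof or correction of [1, Theorem 1].

The only coding theorem we use is that of Slepian and Wolf [8], in Sgarro's form for several decoders [9]. Distributed source coding was applied to the delivery of independent files in [10]. Our lower bound is the acyclic index coding argument of [11], as used for caching in [7], [10].

### B. Contributions

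All results assume uniform demands and files of unit entropy.

- For a symmetric static library, we prove a corrected form of [1, Theorem 1]. One symmetry argument gives the coded and refinement rates together, and the chain rule gives $\Psi_2$. For $(K-1)M/N\le 1/4$, we recover the bound on the optimal rate derived in [1, Appendix A].
- We give counterexamples to the original statement, and show that, under random caching, no smaller function of $\ell$ can replace our factor $\ell-1$.
- For a dynamic library with update probability $\pi\ge 1/N$, the same argument gives the bound on the optimal rate in [1, Theorem 2] with no change.

### C. Paper Organization

Sec. II gives the model and the claim of [1]. Sec. III describes the delivery, and Sec. IV states its performance. Sec. V presents the counterexamples, and Sec. VI concludes. The proofs are in the appendices.

## II. Network Model and Problem Formulation

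A sender holds $N$ files of length $F$, drawn i.i.d. from a finite-alphabet source $(W_1,\dots,W_N)$ with $H(W_n)=1$. It serves $K$ receivers over a shared error-free link. Each receiver has a cache of $MF$ bits, with $0\le M<N$, which is filled before the independent uniform demands $d_1,\dots,d_K$ are known. The rate is the expected codeword length divided by $F$, and the error probability must vanish as $F\to\infty$ for every demand. The optimal rate $R^*(M)$ is taken over the closure of the achievable rate-memory pairs. We write $p=M/N$ and $q=1-p$.

For $\delta\in[0,1]$, the *ensemble* of file $n$ is $E_n=\{m: H(W_n|W_m)\le\delta\}$. We call $\delta$ *admissible* if all ensembles have the same size $G=G_\delta$. This is the symmetry assumption of [1].

In *random fractional caching*, each file is cut into $B$ separately compressed packets $W_{n,1},\dots,W_{n,B}$. Independently for every receiver and file, a uniformly random set of $\lfloor pB\rfloor$ packets is cached. We consider two rates for this placement, both averaged over it, with $F\to\infty$ and then $B\to\infty$.

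- $R_{\rm rf}(M)$ is the rate of the best delivery of any kind.
- $R_A(M)$ is the rate of CA-CACM. That scheme gives each missing packet a *reference*, which is either the packet itself or a $\delta$-correlated packet that is cached or requested somewhere. References may be XORed when each receiver involved caches those of the others. Every receiver then gets its own refinement. The encoder uses the cheapest such arrangement.

We have $R^*\le R_{\rm rf}\le R_A$. Indeed, some placement does at least as well as the average, and the closure absorbs the vanishing compression overhead in the caches.

To state the claim of [1], let $\Phi(\kappa,\nu)=\nu\big(1-(1-1/\nu)^\kappa\big)$ and

$$x_\ell=\binom{K-1}{\ell-1},\qquad P_\ell=p^{\ell-1}q^{K-\ell},\qquad \widehat P_\ell=\sum_{j<\ell}x_jP_j,$$

$$\alpha(\ell,t)=\sum_{d=1}^{\min\{t,x_\ell\}}\frac1d\binom{x_\ell-1}{d-1}\sum_{t_1+\dots+t_d=t}\frac{t!}{t_1!\cdots t_d!}.$$

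The $t_j$ are positive, as the count in [1, Appendix B] requires. Allowing zeros would only enlarge the upper bounds, and changes nothing for $K\le2$. For a *refinement factor* $\xi(\ell)$, define

$$\Psi_1[\xi]=q\sum_{\ell=1}^K\binom K\ell\sum_{g=0}^{G-1}\binom{G-1}{g}q^gp^{G-1-g}\,\phi(\ell,g),\tag{1}$$

$$\phi(\ell,g)=\sum_{t=1}^{g+1}\alpha(\ell,t)\,P_\ell^{\,t}\,\widehat P_\ell^{\,g+1-t}\left[\binom{g+1}{t}+\delta\,\xi(\ell)\binom gt\right],\tag{2}$$

$$\Psi_2=(1-\delta)\,\Phi(K,N/G)+\delta\,\Phi(K,N).\tag{3}$$

The expression derived in [1, Appendix A] is $\Psi_1[\xi_0]$, where

$$\xi_0(\ell)=\sum_{j=1}^{\ell}j\binom{\ell}{j}\widehat P_\ell^{\,j}P_\ell^{\,\ell-j}=\ell\,\widehat P_\ell\,(\widehat P_\ell+P_\ell)^{\ell-1}.$$

The expression printed in the theorem, which we call $\Psi_1^{\rm pr}$, differs from this by a misprint: for $g\ge1$, the term $t=g+1$ of (2) has $\widehat P_\ell^{\,g+1}$ in place of $P_\ell^{\,g+1}$. The claim of [1, Theorem 1] is

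$$R^*(M)\le R_A(M)\le\inf_\delta\min\{\Psi_1^{\rm pr},\Psi_2\}.\tag{4}$$

## III. Proposed Delivery Scheme

We measure cost in packets, that is, in units of $F/B$ bits, and use the following standard result.

**Lemma 1** ([8], [9]). *Let $(T,Z_1,\dots,Z_m)$ be a finite-alphabet memoryless source, and let $R>\max_kH(T|Z_k)$. Then $T^n$ can be encoded into one bin index of $nR$ bits from which every decoder $k$, knowing $Z_k^n$, recovers $T^n$ with error probability tending to zero as $n\to\infty$.*

**Motivating Example.** Receivers 1 and 2 want packets $T_1$ and $T_2$. Receiver 2 caches $T_1'$ and receiver 1 caches $T_2'$, where $H(T_k|T_k')\le\delta$. Sending $T_1'\oplus T_2'$ and two refinements costs $1+2\delta$. However, the pair $(T_1,T_2)$ has conditional entropy at most $1+\delta$ at either receiver. A single bin index of cost $1+\delta$ therefore serves both.

**Proposed Scheme.** Fix an admissible $\delta$ and a demand.

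1. *Reference selection.* Suppose receiver $k$ lacks $W_{d_k,b}$. The *candidates* are the packets $W_{n,b}$, $n\in E_{d_k}$, that $k$ does not cache. The *label* of a candidate consists of $k$ and the receivers that cache it. The reference is a candidate with the largest label. Ties go to the requested packet, and otherwise to the smallest file index. Let $S$ be the label of the reference. Put $i=0$ if the reference is the requested packet, and $i=1$ if not. The request joins queue $(k,S,i)$.

2. *Batching.* For each pair $(S,i)$, repeatedly form a *batch* by taking one request from each queue $(k,S,i)$, $k\in S$, until one of these queues is empty. Leftover requested packets are sent uncoded.

3. *Transmission.* In a batch with $|S|=\ell$, every receiver caches the references of the other $\ell-1$ requests. The batch can therefore be served in either of two modes.
   - *XOR mode.* Send the XOR of the references and, if $i=1$, one refinement per receiver. The cost is at most $1+\delta i\ell$.
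   - *Binning mode.* Apply Lemma 1 to the tuple of $\ell$ requested packets. Given any one cache in $S$, that receiver's own packet has entropy at most $1$, and each other packet has entropy at most $\delta i$. The cost is at most $1+\delta i(\ell-1)$.

XOR mode is one of the arrangements over which CA-CACM minimizes. In particular, a reference with $i=1$ has a label of size at least two, so it is cached somewhere.

## IV. Performance with Random Cache Placement

### A. Static Library

We write $\Psi_1[\ell]$ and $\Psi_1[\ell-1]$ for (1) with $\xi(\ell)=\ell$ and $\xi(\ell)=\ell-1$.

**Theorem 1.** *In the network of Sec. II, with infima over admissible $\delta$,*

$$R^*(M)\le R_{\rm rf}(M)\le\inf_\delta\min\{\Psi_1[\ell-1],\,\Psi_2\},\tag{5}$$

$$R_A(M)\le\inf_\delta\Psi_1[\ell].\tag{6}$$

*If $(K-1)M/N\le1/4$, then (5) also holds with $\Psi_1[\xi_0]$ in place of $\Psi_1[\ell-1]$.*

*Proof.* See Appendix A.

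The proof produces the rate as an expectation. Let $X_0,X_1,\dots$ be independent copies of $1+\mathrm{Bin}(K-1,p)$, let $\Gamma\sim\mathrm{Bin}(G-1,q)$ be independent of them, and set

$$L=\max\{X_0,\dots,X_\Gamma\},\qquad I=\mathbf 1\{X_0<L\}.$$

The next lemma translates that expectation into the notation of [1].

**Lemma 2.** *For every function $\xi$,*

$$\Psi_1[\xi]=Kq\;\mathbb E\left[\frac{1+\delta\,I\,\xi(L)}{L}\right].\tag{7}$$

*Proof.* See Appendix B.

### B. Dynamic Library

Suppose now that the cached files are independent. Before delivery, each file $W_n$ is independently replaced, with probability $\pi$, by a version $V_n$ with $H(V_n)=1$ and $H(V_n|W_n)\le\delta$. The sender knows the current files, which of them were replaced, and the caches.

**Theorem 2.** *In this setting, if $\pi N\ge1$, then*

$$R^*(M)\le\min\Big\{q\sum_{\ell=1}^K\binom K\ell P_\ell+\delta\,\Phi(\pi K,\pi N),\ \Phi(K,N)\Big\}.$$

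*Proof.* See Appendix C.

This is the bound on $R^*$ in [1, Theorem 2]. The condition $\pi N\ge1$ keeps the base of the power in $\Phi(\pi K,\pi N)$ nonnegative.

## V. Counterexamples and Discussion

Consider the static library $W_n=(A_0,A_n)$, where $A_0,\dots,A_N$ are independent, $H(A_0)=1-\delta$, and $H(A_n)=\delta$ for $n\ge1$. Then $\delta$ is admissible with $G=N$.

**Theorem 3.** *For this library, the following hold.*

1. *If $\delta=0.9$, $K=1$, $N=2$ and $M=1$, then $R^*>\Psi_1^{\rm pr}$.*
2. *If $\delta=0.9$, $K=2$, $M=3N/4$ and $N$ is large, then $R_A\ge R_{\rm rf}>\max\{\Psi_1^{\rm pr},\Psi_1[\xi_0]\}$.*
3. *If $\xi$ depends on $\ell$ alone and $R_{\rm rf}\le\Psi_1[\xi]$ for all $K,N,M,\delta$, then $\xi(\ell)\ge\ell-1$ for all $\ell\ge2$.*

*Proof.* See Appendix D.

Part 1 reflects only the misprint. Part 2 shows that (4) still fails once the misprint is repaired, whatever delivery is used with these caches. The cause is visible in (7). The probability that a refinement is needed is already carried by $I$, and in XOR mode a batch with $I=1$ needs $\ell$ refinements. The factor $\xi_0$ discounts this number a second time, by $\widehat P_\ell(\widehat P_\ell+P_\ell)^{\ell-1}$.

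**Remark 1.** We state $\Psi_2$ for $R_{\rm rf}$ because CA-CACM, as defined, sends a separate refinement to every receiver. Take $\delta=0.9$, $N=2$ and $M=0$, so that distinct packets cannot be XORed. If each file has at least two requesters, each packet index costs at least $\min\{2,1+2\delta\}=2$. Hence $R_A>1.9\ge\Psi_2$ for large $K$.

**Remark 2.** We neither prove nor refute that $R^*\le\Psi_1[\xi_0]$ whenever $(K-1)M/N>1/4$. By part 2, a proof for all parameters would need a different placement.

## VI. Conclusion

For a symmetric library with uniform demands and random caching, charging each missing packet its share of a batch gives the rate in one step. This proves the main bound of [1] in corrected form, with refinement factor $\ell$ for XOR delivery and $\ell-1$ for binning. Under this placement, the original factor is not valid in general.

## Appendix A: Proof of Theorem 1

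### A. The Bounds $\Psi_1[\ell]$ and $\Psi_1[\ell-1]$

Fix the demand, a receiver $k$ and a packet index $b$. Suppose for the moment that each receiver caches each packet independently with probability $p$. Then $k$ lacks $W_{d_k,b}$ with probability $q$. Given this, the number of other candidates is distributed as $\Gamma$, and the label sizes as $X_0,\dots,X_\Gamma$, with $X_0$ belonging to the requested packet. Thus $(|S|,i)$ is distributed as $(L,I)$.

The selection rule looks only at label sizes and file indices. Hence the $x_\ell$ labels of size $\ell$ containing $k$ are equally likely, and index $b$ contributes to a given queue $(k,S,i)$ with $|S|=\ell$ with probability

$$\mu_{\ell,i}=q\,\mathbb P(L=\ell,\,I=i)/x_\ell .$$

This value is the same for all $k\in S$ and all demands.

Under the actual placement, the caching indicators at any two packet indices are within $O(1/B)$, in total variation, of independent Bernoulli$(p)$ variables. A queue length $Q$ is a sum of $B$ indicators, each determined by one index. Therefore $\mathbb E(Q-B\mu_{\ell,i})^2=O(B)$. It follows that each pair $(S,i)$ yields $B\mu_{\ell,i}+O(\sqrt B)$ batches and $O(\sqrt B)$ leftovers in expectation.

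A batch costs at most $1+\delta i\,\xi(\ell)$, with $\xi(\ell)=\ell$ in XOR mode and $\xi(\ell)=\ell-1$ in binning mode. Since $\binom K\ell/x_\ell=K/\ell$, the limiting rate is at most

$$\sum_{\ell,i}\binom K\ell\mu_{\ell,i}\big(1+\delta i\,\xi(\ell)\big)=Kq\,\mathbb E\left[\frac{1+\delta I\xi(L)}{L}\right].$$

By Lemma 2 this equals $\Psi_1[\xi]$, which gives (6) and the first term of (5).

### B. The Bound $\Psi_2$

Ignore the caches and compress the requested files jointly, at rate $\sum_kH(W_{d_k}|W_{d_1},\dots,W_{d_{k-1}})$. For a fixed demand, the $k$-th term is at most

$$(1-\delta)\,\mathbf 1\{d_1,\dots,d_{k-1}\notin E_{d_k}\}+\delta\,\mathbf 1\{d_1,\dots,d_{k-1}\ne d_k\}.$$

Its mean over the demands is $(1-\delta)(1-G/N)^{k-1}+\delta(1-1/N)^{k-1}$. Summing the two geometric series gives (3).

### C. Small Memory

If $(K-1)p\le1/4$, the union bound gives

$$1-\widehat P_\ell=\mathbb P(X_0\ge\ell)\le x_\ell\,p^{\ell-1}\le4^{1-\ell}\le\ell^{-2}.$$

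Hence $\xi_0(\ell)\ge\ell\widehat P_\ell^{\,\ell}\ge\ell-\ell^2(1-\widehat P_\ell)\ge\ell-1$, and so $\Psi_1[\ell-1]\le\Psi_1[\xi_0]$. ∎

## Appendix B: Proof of Lemma 2

Write $x=x_\ell$. Since $\frac xd\binom{x-1}{d-1}=\binom xd$, the sum $x\,\alpha(\ell,t)$ counts the maps from a $t$-set to an $x$-set according to the size $d$ of their image. Thus $x\,\alpha(\ell,t)=x^t$.

Put $a=\widehat P_\ell=\mathbb P(X_0<\ell)$ and $c=\widehat P_\ell+xP_\ell=\mathbb P(X_0\le\ell)$. The binomial theorem turns (2) into

$$x\,\phi(\ell,g)=(c^{g+1}-a^{g+1})+\delta\,\xi(\ell)\,a\,(c^g-a^g).$$

Here $c^{g+1}-a^{g+1}=\mathbb P(L=\ell\mid\Gamma=g)$ and $a(c^g-a^g)=\mathbb P(L=\ell,I=1\mid\Gamma=g)$. The inner sum in (1) averages over $\Gamma$, and $\binom K\ell/x=K/\ell$. This gives (7). ∎

## Appendix C: Proof of Theorem 2

Sending every distinct requested file gives $\Phi(K,N)$. For the other term, run XOR mode on the original library with $G=1$, at rate $q\sum_\ell\binom K\ell P_\ell$. Batches with $\ell\ge2$ consist of cached packets, which the sender knows. Any packet sent alone is sent in its current version.

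Every receiver now holds each packet of its file in the original or the current version. The sender announces the replaced files using $N$ bits. By Lemma 1, applied packet by packet, a further rate $\delta$ serves all requesters of a replaced file.

The expected number of files that are both requested and replaced is $\pi\Phi(K,N)$. Bernoulli's inequality gives $(1-\frac1{\pi N})^{\pi}\le1-\frac1N$, so $\pi\Phi(K,N)\le\Phi(\pi K,\pi N)$. ∎

## Appendix D: Proof of Theorem 3

*Part 1.* Here $P_1=1$ and $\widehat P_1=0$. Every term of the printed $\phi(1,1)$ contains a factor $\widehat P_1$, so $\Psi_1^{\rm pr}=qp=1/4$. On the other hand, the cache and the codewords for the two demands determine both files. Hence $M+2R^*\ge H(W_1,W_2)=1.9$, and $R^*\ge0.45$.

*Two limits.* Fix $K\ge2$ and $p\in(0,1)$, and let $G=N\to\infty$. Then $\mathbb P(L=K)\to1$, and (7) gives

$$\Psi_1[\xi]\to q\big(1+\delta(1-p^{K-1})\,\xi(K)\big).\tag{8}$$

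Next fix a placement, distinct demands, and any valid codeword $Y$. Let $T$ collect, for every $k$, the $A_{d_k}$-components of those packets of file $d_k$ that none of the receivers $1,\dots,k$ caches. Let $T'$ consist of all other components of the library, so that $T'$ is independent of $T$.

The cache of receiver $k$ is determined by $T'$ and the files $d_1,\dots,d_{k-1}$. Running the decoders in order therefore recovers $T$ from $(Y,T')$. By Fano's inequality, the expected length of $Y$ is at least $H(T)-o(F)$. Averaged over the placement, $H(T)$ is at least $F\delta\sum_kq^k$. The demands are distinct with probability tending to one, so

$$\liminf_{N\to\infty}R_{\rm rf}\ge\delta\sum_{k=1}^Kq^k.\tag{9}$$

*Part 2.* For $K=2$ we have $\xi_0(2)=2q$. With $q=1/4$ and $\delta=0.9$, the limit (8) is $q+2\delta q^3=0.278125$, whereas the bound (9) is $\delta(q+q^2)=0.28125$.

The printed expression has the same limit as $\Psi_1[\xi_0]$. Indeed, $\alpha\equiv1$ for $K=2$, the exchanged terms $P_\ell^{\,g+1}$ and $\widehat P_\ell^{\,g+1}$ are at most $(3/4)^{g+1}$, and $\Gamma\to\infty$ in probability.

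*Part 3.* Compare (8) with (9), and let $\delta\to1$ and $p\to0$. This gives $1+\xi(K)\ge K$ for every $K\ge2$. ∎
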